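# Extremal Transport as a Limit of Best-of-$n$ Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazdieva, Korotin, Selikhanovych and Burnaev proved that incomplete transport (IT), whose second marginal is bounded by $w\mathbb Q$, converges as $w\to\infty$ to extremal transport (ET), whose second marginal need only live on the support of $\mathbb Q$. We give a short proof of this theorem in its full generality. Send each input to the cheapest of $n$ independent samples from $\mathbb Q$. The resulting plan is admissible for $w=n$ by the union bound, and it is asymptotically optimal because the samples are dense in the support. We also shorten the proof of the duality formula for IT.

## 1 Introduction

In **unpaired** domain translation, one moves samples of a source measure $\mathbb P$ into the domain of a target measure $\mathbb Q$ while changing them as little as possible. Gazdieva et al. [1] formalize the best such translation as *extremal transport*. Its support constraint is hard to impose, so they solve *incomplete transport* with a large weight $w$ instead. Their main theorem justifies the substitution: IT costs and plans converge to ET costs and plans [1, Theorems 2 and 3].

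The difficulty is to exhibit a nearly optimal plan whose second marginal has **bounded** density with respect to $\mathbb Q$. In [1], this plan is assembled from a finite cover of the graph of the nearest neighbor relation. Can the density bound be obtained with no geometry at all? It can, because a point chosen *by any rule* among $n$ samples from $\mathbb Q$ has law at most $n\mathbb Q$.

**Contributions.** We use this observation to prove the convergence theorem (§3.3). The proof for costs needs no nearest neighbors, finite covers, measurable selections or compactness, and the same plan gives a convergence rate. We also prove the other substantial theorem of [1], the duality formula, by a direct Hahn–Banach argument (§3.4). No result of [1] is used. The ingredients are known and are credited in §4.

**Notation.** As in [1], $\mathcal X,\mathcal Y$ are compact metric spaces, $c:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous, and $\mathbb P\in\mathcal P(\mathcal X)$, $\mathbb Q\in\mathcal P(\mathcal Y)$ are arbitrary Borel probability measures. We write $\mathcal C(\cdot)$ for continuous functions with the uniform norm. A plan $\pi\in\mathcal P(\mathcal X\times\mathcal Y)$ has marginals $\pi_x,\pi_y$ and cost $C(\pi)=\int c\,d\pi$. The closed set $S=\operatorname{Supp}(\mathbb Q)$ consists of the points all of whose neighborhoods have positive mass. Since $\mathcal Y$ has a countable base, a probability measure $\nu$ satisfies $\operatorname{Supp}(\nu)\subset S$ exactly when $\nu(S)=1$.

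## 2 Background on Optimal Transport

**Standard and partial OT.** Kantorovich's optimal transport (OT) problem minimizes $C(\pi)$ subject to $\pi_x=\mathbb P$ and $\pi_y=\mathbb Q$, see [2]. Partial OT [3, 4] replaces these equalities by upper bounds and prescribes the transported mass. The problems below relax only the second equality.

**Textbook tools.** The convergence of costs uses only bounded convergence. The convergence of plans also uses the following fact, in which $K$ is a compact metric space.

- **(F1)** $\mathcal P(K)$ is weakly-* compact, and the Wasserstein distance $\mathbb W_1$ metrizes its topology [2, Chapter 6].

Duality uses three more facts [5, Theorems 5.6, 7.2, 4.43].

- **(F2) Hahn–Banach.** If $q$ is a real-valued, superadditive, positively homogeneous function on a real vector space and $v$ is a vector, there is a linear functional $\Lambda\ge q$ with $\Lambda(v)=q(v)$.
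- **(F3) Riesz.** A positive linear functional on $\mathcal C(K)$ is integration against a unique finite non-negative Borel measure.
- **(F4) Arzelà–Ascoli.** A closed, bounded, equicontinuous subset of $\mathcal C(K)$ is compact.

## 3 Main Results

We recall the two problems (§3.1, §3.2), state the convergence theorem (§3.3), and then turn to duality (§3.4). Complete proofs are in Appendix B.

### 3.1 Extremal Transport Problem

Let $\Pi^\infty$ be the set of plans with $\pi_x=\mathbb P$ and $\operatorname{Supp}(\pi_y)\subset S$. The *ET cost* is
$$\mathrm{Cost}_\infty=\inf_{\pi\in\Pi^\infty}C(\pi),$$
and the minimizers are *ET plans*. In [1], this cost is also defined through maps. The next proposition shows that the choice does not matter. It is not needed for Theorems 1–3.

**Proposition 1 (Maps and plans give the same ET cost).** *Put $c^*(x)=\min_{y\in S}c(x,y)$. Then $\mathrm{Cost}_\infty=\int c^*d\mathbb P$. This is also the infimum of $\int c(x,T(x))\,d\mathbb P(x)$ over measurable maps $T$ with $T(x)\in S$ for $\mathbb P$-almost all $x$.*

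### 3.2 Incomplete Transport Problem

For $w\in[1,\infty)$, let $\Pi^w$ be the set of plans with $\pi_x=\mathbb P$ and $\pi_y\le w\mathbb Q$. The *IT cost* is
$$\mathrm{Cost}_w=\inf_{\pi\in\Pi^w}C(\pi),$$
and the minimizers are *IT plans*. A version with maps appears in [1] under the standing assumption that it has the same value. Our statements therefore cover it too.

Since $\mathbb Q(\mathcal Y\setminus S)=0$, the definitions give, for $w\le w'$ and $\alpha\in[0,1]$,
$$\mathbb P\times\mathbb Q\in\Pi^w\subset\Pi^{w'}\subset\Pi^\infty,\qquad \alpha\Pi^w+(1-\alpha)\Pi^{w'}\subset\Pi^{\alpha w+(1-\alpha)w'}.\tag{1}$$

### 3.3 From Incomplete to Extremal Transport

The following three statements are Theorem 2, Theorem 3 and Corollary 1 of [1].

**Theorem 1 (Convergence of costs).** *The function $w\mapsto\mathrm{Cost}_w$ is non-increasing and convex on $[1,\infty)$, and $\mathrm{Cost}_w\to\mathrm{Cost}_\infty$ as $w\to\infty$.*

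**Theorem 2 (Convergence of plans).** *Let $w_n\to\infty$, and let $\pi^n$ be an IT plan for the weight $w_n\geq 1$. Then $(\pi^n)$ has a weakly-\* convergent subsequence, and the limit of any such subsequence is an ET plan.*

**Corollary 1 (Uniform approach to the set of ET plans).** *For each $\varepsilon>0$ there is $w(\varepsilon)$ such that every IT plan of weight $w\ge w(\varepsilon)$ lies within $\mathbb W_1$-distance $\varepsilon$ of an ET plan.*

The weight of the best-of-$n$ plan is known in advance, so the proof is easy to quantify. Below, $B(y,r)$ is a closed ball.

**Proposition 2 (Rate).** *Suppose that every $c(x,\cdot)$ is $L$-Lipschitz. Suppose also that there are $a,d>0$ with $\mathbb Q(B(y,r))\ge\min\{1,ar^d\}$ for all $y\in S$ and $r>0$. Then*
$$0\le\mathrm{Cost}_w-\mathrm{Cost}_\infty\le L\,\Gamma(1+1/d)\,\big(a\lfloor w\rfloor\big)^{-1/d}.$$

### 3.4 Duality for Incomplete Transport

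For $f\in\mathcal C(\mathcal Y)$, put $f^c(x)=\min_{y\in\mathcal Y}\{c(x,y)-f(y)\}$. The algorithm of [1] rests on the next statement, which combines their Theorem 4 and Proposition 2.

**Theorem 3 (Duality with attainment).** *For every $w\in[1,\infty)$,*
$$\min_{\pi\in\Pi^w}C(\pi)=\max_{f\in\mathcal C(\mathcal Y),\ f\le0}\Big\{\int f^c\,d\mathbb P+w\int f\,d\mathbb Q\Big\},$$
*and both extrema are attained.*

## 4 Related Work

**Transport with a relaxed marginal.** Theorems 1–3 and Corollary 1 are due to [1]. The same constraint is studied under the name *subset selection*, for discrete measures in [6] and in a dynamic form in [7].

The closest argument outside [1] that we know is by Reygner and Touboul [8, §2.2.3]. For $c=|x-y|^p$ on Euclidean space, they identify the infimum over all second marginals absolutely continuous with respect to $\mathbb Q$. They choose a measurable nearest neighbor map and spread each image over a small ball. Their statement has no bound on the density. We compare the two routes in §5.1.

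**Nearest samples.** The almost sure approach of the nearest sample to a point of the support goes back to Cover and Hart [9]. The limit of the expected distance to the nearest sample appears in [8, Theorem 3.3 and Remark 3.5].

**Best-of-$n$ sampling.** Selecting the best of $n$ samples is a standard method in language model alignment [10]. It is well known there that the resulting density ratio is at most $n$, see, e.g., [11]. Our contribution is to notice that this bound and the density of samples together prove Theorem 1.

**Duality.** Proving Kantorovich duality by the Hahn–Banach theorem is an established method, see Edwards [12]. Our proof of Theorem 3 adapts it to IT.

## 5 Evaluation

### 5.1 Comparison of Proofs

The table lists what each route needs for the limit in Theorem 1. Starred items are not in [8]. They are the natural additions that give a bounded density and a general cost.

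| Step | Proof in [1] | Route of [8] | This paper |
|---|---|---|---|
| Control nearest neighbors | Continuity of $c^*$, compactness of their graph | Measurable selection theorem | Not needed |
| Build a plan | Finite cover by boxes, a partition, a sum of normalized products | Condition $\mathbb Q$ on small balls | Best of $n$ samples |
| Bound its density | Sum of mass ratios over the cover | Uniform lower bound on masses of balls\* | Union bound |
| Bound its cost | Estimate on each box | Uniform continuity of $c$\* | Samples are dense |

The selection step in the middle route can be avoided by starting from an arbitrary plan, as we do. The two uniform estimates would remain, and our proof needs neither.

For Theorem 3, the proof in [1] uses weak-* compactness of sets of plans, a minimax theorem, disintegration, measurable selection and iterated $c$-transforms. We replace the first four by one application of (F2), and the last by one envelope. Both proofs rely on (F3) and (F4).

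### 5.2 Toy 1D Example

Let $\mathcal X$ be a point, $\mathcal Y=[0,1]$, $c(x,y)=y$, and $\mathbb Q([0,r])=r^d$ with $d\ge1$. Then $\mathrm{Cost}_\infty=0$. The IT plan fills $[0,w^{-1/d}]$ to capacity, so
$$\mathrm{Cost}_w=\int_0^1(1-wr^d)_+\,dr=\tfrac{d}{d+1}\,w^{-1/d}.$$
Proposition 2 applies with $L=a=1$, so its exponent cannot be improved for $d\geq 1$. For $d=1$, the best-of-$n$ plan costs $1/(n+1)$, against the optimum $1/(2n)$.

## 6 Potential Impact

**(1) Non-compact domains.** The proof of Theorem 1 applies unchanged when $\mathcal X$ is any measurable space, $\mathcal Y$ is a separable metric space, and $c$ is bounded, jointly measurable and upper semicontinuous in $y$.

**(2) A check on learned maps.** The first inequality in (3) below bounds $\mathrm{Cost}_n$ by a quantity that can be estimated from samples without training. A learned map whose cost exceeds this quantity is not optimal for $w=n$.

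## Appendix A. Limitations

**Convergence of the whole family.** As in [1], Theorem 2 concerns subsequences. We make no claim that IT plans have a single limit when there are several ET plans. Proposition 2 is a rate for costs only.

**Optimal maps.** We do not revisit the statements of [1] on the existence of optimal maps or their recovery from saddle points. None of our proofs needs them.

## Appendix B. Proofs

**Proof of Proposition 1.** Let $M$ be the infimum over maps. An admissible map induces a plan in $\Pi^\infty$, and $c(x,y)\ge c^*(x)$ on $\mathcal X\times S$. Hence $M\ge\mathrm{Cost}_\infty\ge\int c^*d\mathbb P$.

Take a dense sequence $(y_i)$ in $S$, and let $T_n(x)$ be the first minimizer of $c(x,\cdot)$ among $y_1,\dots,y_n$. These maps are measurable and admissible, and $c(x,T_n(x))\downarrow c^*(x)$. Bounded convergence gives $M\le\int c^*d\mathbb P$. ∎

**Proof of Theorem 1.** Since $C$ is linear, (1) gives monotonicity, convexity and $\mathrm{Cost}_w\ge\mathrm{Cost}_\infty$. It remains to show that $\lim_n\mathrm{Cost}_n\le C(\pi)$ for each $\pi\in\Pi^\infty$.

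Draw a pair $(X,Y)\sim\pi$ and samples $Y_1,Y_2,\ldots\sim\mathbb Q$, all independently. Let $Z_n$ be the first minimizer of $c(X,\cdot)$ among $Y_1,\dots,Y_n$. It is measurable, being determined by finitely many comparisons. For every Borel set $A$,
$$\Pr(Z_n\in A)\le\sum_{i=1}^n\Pr(Y_i\in A)=n\,\mathbb Q(A),\tag{2}$$
so the law of $(X,Z_n)$ belongs to $\Pi^n$.

An open set that meets $S$ has positive $\mathbb Q$-mass, so it almost surely contains some $Y_i$. Apply this to a countable base. Almost surely, the closure of $\{Y_1,Y_2,\dots\}$ contains $S$, and therefore contains $Y$. Bounded convergence and the continuity of $c(X,\cdot)$ now give
$$\mathrm{Cost}_n\le\mathbb E\min_{i\le n}c(X,Y_i)\ \xrightarrow[n\to\infty]{}\ \mathbb E\inf_{i\ge1}c(X,Y_i)\le\mathbb E\,c(X,Y)=C(\pi).\tag{3}$$
∎

**Bibliographical remark.** Inequality (2) is the best-of-$n$ density bound [11], and the density of the samples is the argument of [9].

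**Proof of Theorem 2.** Within $\mathcal P(\mathcal X\times\mathcal Y)$, the set $\Pi^\infty$ is defined by the weakly-* closed conditions
$$\int\operatorname{dist}(y,S)\,d\pi=0,\qquad\int u(x)\,d\pi=\int u\,d\mathbb P\quad\text{for all }u\in\mathcal C(\mathcal X).$$
It contains every $\pi^n$. By (F1), convergent subsequences exist, and the limit $\pi^*$ of any of them lies in $\Pi^\infty$. Since $C$ is weakly-* continuous, Theorem 1 gives $C(\pi^*)=\lim_n\mathrm{Cost}_{w_n}=\mathrm{Cost}_\infty$. ∎

**Proof of Corollary 1.** Otherwise there are IT plans with weights tending to infinity, each at distance more than $\varepsilon$ from every ET plan. By Theorem 2 and (F1), a subsequence converges in $\mathbb W_1$ to an ET plan. This is a contradiction. ∎

**Bibliographical remark.** The last two proofs are the usual compactness argument, also used in [1]. The single test function $\operatorname{dist}(y,S)$ replaces the local analysis of supports given there.

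**Proof of Proposition 2.** Let $n=\lfloor w\rfloor$, and let $Y_1,\dots,Y_n\sim\mathbb Q$ be independent. Fix $x$, choose $y\in S$ with $c(x,y)=c^*(x)$, and put $R=\min_{i\le n}\operatorname{dist}(y,Y_i)$. Then
$$\Pr(R>r)=\big(1-\mathbb Q(B(y,r))\big)^n\le e^{-nar^d}.$$
Consequently,
$$\mathbb E\min_{i\le n}c(x,Y_i)-c^*(x)\le L\,\mathbb ER\le L\int_0^\infty e^{-nar^d}dr=L\,\Gamma(1+1/d)\,(an)^{-1/d}.$$
The two ends of this chain do not depend on the choice of $y$. Integrate over $x\sim\mathbb P$, then use $\mathrm{Cost}_\infty\le\mathrm{Cost}_w\le\mathrm{Cost}_n$, the first inequality in (3), and Proposition 1. ∎

**Bibliographical remark.** This tail estimate is standard for nearest neighbor distances, see [8, §3.3].

**Proof of Theorem 3.** We let the cost vary. For $h\in\mathcal C(\mathcal X\times\mathcal Y)$ and $f\in\mathcal C(\mathcal Y)$, define
$$f^h(x)=\min_y\{h(x,y)-f(y)\},\qquad D_h(f)=\int f^h\,d\mathbb P+w\int f\,d\mathbb Q,\qquad q(h)=\sup_{f\le0}D_h(f).$$
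Here $f^h$ is continuous because $h$ is uniformly continuous. If $\pi\in\Pi^w$ and $f\le0$, then $w\int f\,d\mathbb Q\le\int f\,d\pi_y$. Integrating $f^h(x)+f(y)\le h(x,y)$ therefore gives
$$\min h\le D_h(0)\le q(h)\le\int h\,d\pi\qquad\text{for all }\pi\in\Pi^w.\tag{4}$$

*An optimal plan.* By (4), $q$ is finite and $q(0)=0$. It is superadditive and positively homogeneous, since $(f_1+f_2)^{h_1+h_2}\ge f_1^{h_1}+f_2^{h_2}$ and $(tf)^{th}=tf^h$ for $t>0$. By (F2), there is a linear $\Lambda\ge q$ with $\Lambda(c)=q(c)$. The bound $\Lambda(h)\ge\min h$ shows that $\Lambda$ is positive and, with $h=\pm1$, that $\Lambda(1)=1$. By (F3), $\Lambda$ is integration against a probability measure $\pi^*$.

Take $h(x,y)=u(x)+f(y)$ with $u,f$ continuous and $f\le0$. Then $f^h=u$, so the inequality $\Lambda(h)\ge D_h(f)$ reads
$$\int u\,d\pi^*_x+\int f\,d\pi^*_y\ \ge\ \int u\,d\mathbb P+w\int f\,d\mathbb Q.$$
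Taking $f=0$ and both signs of $u$ gives $\pi^*_x=\mathbb P$. Taking $u=0$ shows that $w\mathbb Q-\pi^*_y$ is a positive functional, hence a non-negative measure by (F3). Thus $\pi^*\in\Pi^w$ and $C(\pi^*)=q(c)$. By (4), $\pi^*$ is optimal and $\mathrm{Cost}_w=q(c)$.

*An optimal potential.* Consider the continuous pseudometric $\delta(y,z)=\max_x|c(x,y)-c(x,z)|$ on $\mathcal Y$. Given a continuous $f\le0$, put
$$g(y)=\max_z\{f(z)-\delta(y,z)\}.$$
Then $f\le g\le0$, and $g$ is $1$-Lipschitz for $\delta$. Also $g^c=f^c$, because $\min_y\{c(x,y)+\delta(y,z)\}=c(x,z)$. With $m=\max g\le0$, we obtain
$$D_c(g-m)=D_c(g)-(w-1)m\ \ge\ D_c(g)\ \ge\ D_c(f).$$
Hence the supremum defining $q(c)$ may be restricted to functions that are $1$-Lipschitz for $\delta$ and have maximum $0$. This set is closed, equicontinuous and bounded by $\max\delta$, so it is compact by (F4). The functional $D_c$ is $(1+w)$-Lipschitz in the uniform norm, so it attains its maximum there. ∎

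**Bibliographical remark.** The first half follows the Hahn–Banach approach to standard OT, cf. [12]. The function $g$ is the classical Lipschitz envelope, cf. [13]. Normalizing the maximum and applying (F4) is as in [1].
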